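# The Price of Negativity: Optimal Greedy Guarantees for Arbitrary Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-factor algorithms for submodular maximization assume that the objective is non-negative everywhere, including on sets that the constraint forbids. Chen and Kuhnle removed this assumption using curvature, but their ratio can be arbitrarily small even when no feasible set has negative value. We determine what submodularity alone guarantees.

Let $f(\emptyset)=0$, and let $\mathrm{OPT}$ and $\mathrm{MIN}$ be the largest and smallest values of a feasible set. For *every* submodular function and *every* matroid, a randomized greedy algorithm obtains expected value at least
$$\frac{\mathrm{OPT}^2}{8\,(\mathrm{OPT}-\mathrm{MIN})},$$
and the constant $8$ is optimal. For cardinality and partition constraints we find the exact approximation threshold at every level of negativity $\nu=-\mathrm{MIN}/\mathrm{OPT}$:
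$$\alpha(\nu)=\frac{(\nu+1/4)^{4/3}}{(\nu+1)^{1/3}}-\nu .$$
The same algorithm attains this ratio without knowing $\nu$, and any fixed improvement needs exponentially many value queries. In particular, if $f$ is non-negative only on feasible sets, the optimal ratio is $4^{-4/3}\approx0.1575$.

## 1 Introduction

**Submodular maximization and non-negativity.** Many selection problems ask for a set that maximizes a submodular function $f$ under a cardinality or matroid constraint. For non-negative $f$, their approximability is now understood. The optimal ratio for monotone objectives is $1-1/e$ [6, 19, 20]. For non-monotone objectives it lies between $0.401$ [3] and $8/17$ [12], and it was recently characterized by Chen, Gao, Lin, Sun and Zhang [8].

**Objectives of either sign.** Costs, redundancy penalties and log-determinants all produce negative values. These often occur only on large sets. A redundancy penalty that is mild for ten documents overwhelms relevance for a thousand. The classical guarantees fail even then, because their proofs evaluate $f$ on infeasible sets, such as the union of the current solution with an optimum.

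**Three approaches and their limits.** One can add a constant to make $f$ non-negative. The resulting bound is vacuous as soon as one set, feasible or not, has value below $-\mathrm{OPT}$.

If $f$ is given as a monotone benefit minus a modular cost, one can approximate the two terms separately [16, 24]. The bound then depends on the decomposition.

Chen and Kuhnle [9] work with a value oracle for an arbitrary submodular function. They show that greedy with pruning has ratio $(1-e^{-c})/c$ under a cardinality constraint, where $c=\max\{1,c_g\}$ and $c_g$ is a curvature measured along the run. This parameter also depends on infeasible unions, and it is unbounded even for non-negative functions.

**Measuring negativity on feasible sets.** For objectives with no fixed sign, a classical benchmark is the range between the worst and the best feasible value [10, 25]. It suggests the following question: *does submodularity alone allow us to recover a constant fraction of this range, and what is the best possible multiplicative guarantee?*

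**Contributions.** We answer the first part for all matroids and the second for cardinality and partition constraints.

- **A guarantee for every instance.** Over any matroid, residual random greedy has ratio at least $1/(8(1+\nu))$, and it recovers a $0.137$ fraction of the feasible range (Theorem 2). Neither the algorithm nor its analysis evaluates an infeasible set.

- **The exact ratio.** For cardinality constraints, and for all strongly base orderable matroids, the ratio improves to $\alpha(\nu)$ and the fraction of the range to $4^{-4/3}$ (Theorem 1). A continuous version holds over every compact convex set in the unit cube that contains the origin (Theorem 3).

- **A matching lower bound.** For every $\nu$, beating $\alpha(\nu)$ requires exponentially many queries, even when infeasible queries are allowed (Theorem 4). Since $8(1+\nu)\alpha(\nu)\to1$, the constant $8$ for general matroids is optimal too.

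| Negativity $\nu$ | $0$ | $1$ | $10$ | $\nu\to\infty$ |
|---|---|---|---|---|
| Achieved for every matroid | $0.137$ | $0.0625$ | $0.0113$ | $\sim 1/(8\nu)$ |
| Optimal for cardinality and partition constraints | $0.1574\ldots$ | $0.0687\ldots$ | $0.0115\ldots$ | $\sim 1/(8\nu)$ |

Apart from its treatment of useless elements, the algorithm is that of Buchbinder, Feldman, Naor and Schwartz [5]. The analysis and the hard instances are new. Appendix A credits the tools they draw on.

## 2 Negativity and Greedy Algorithms

Let $\mathcal M=(\mathcal N,\mathcal I)$ be a matroid of rank $k$ on $n$ elements. We call its independent sets *feasible*. The contraction of $\mathcal M$ by a feasible set $A$ is denoted $\mathcal M/A$.

The objective $f:2^{\mathcal N}\to\mathbb R$ is submodular and normalized, so $f(\emptyset)=0$. We write $\Delta(e\mid S)=f(S+e)-f(S)$.

### 2.1 Negativity: Definition and Basic Properties

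**Definition 1 (Negativity).** Let $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$ and $\mathrm{MIN}=\min_{S\in\mathcal I}f(S)$. The *negativity* of the instance is $\nu=-\mathrm{MIN}/\mathrm{OPT}$.

We assume $\mathrm{OPT}>0$, since otherwise the empty set is optimal. Then $\nu$ is finite and non-negative. It is zero exactly when $f$ is non-negative on feasible sets.

**Example 1.** Let $\mathcal N=O+a$ with $|O|=k\ge3$, and impose $|S|\le k$. Fix $C\geq0$. Set $f(S)=|S|$ if $a\notin S$, set $f(S)=2$ if $a\in S\ne\mathcal N$, and set $f(\mathcal N)=2-C$. This function is submodular and has $\nu=0$. Greedy with pruning returns $\{a\}$, so its ratio is $2/k$. Its curvature is $c_g=(k+C)/2$.

**Notation.** In the analysis we rescale the feasible range to $[0,1]$:
$$g=\frac{f-\mathrm{MIN}}{\mathrm{OPT}-\mathrm{MIN}},\qquad z=g(\emptyset)=\frac{\nu}{1+\nu},\qquad \frac{f(S)}{\mathrm{OPT}}=\frac{g(S)-z}{1-z}.\tag{1}$$

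### 2.2 Residual Random Greedy

The algorithm builds a base $A$ at random. It keeps in $S$ those elements that have positive marginal value when drawn.

> **Algorithm 1 (Residual random greedy).** Start with $A=S=\emptyset$. Repeat $k$ times:
>
> 1. For each $e\notin A$ with $A+e\in\mathcal I$, set $w(e)=\max\{0,\Delta(e\mid S)\}$.
> 2. Find a maximum-weight base $B$ of $\mathcal M/A$, breaking ties by a fixed rule.
> 3. Draw $b\in B$ uniformly and add it to $A$. If $w(b)>0$, also add it to $S$.
>
> Return the final set $S_{\rm out}$.

It makes $O(nk)$ value and independence queries. Under a cardinality constraint, $B$ consists of the $k-|A|$ heaviest remaining elements.

A matroid is *strongly base orderable* if any two bases $X,Y$ admit a bijection $\pi:X\to Y$ such that $(Y\setminus\pi(U))\cup U$ is a base for every $U\subseteq X$. All gammoids have this property, including uniform, partition, laminar and transversal matroids [22].

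**Theorem 1 (Optimal greedy guarantee).** *Let $f$ be any normalized submodular function, and let $\mathcal M$ be strongly base orderable. Then*
$$\mathbb E f(S_{\rm out})\ge\alpha(\nu)\,\mathrm{OPT}
\qquad\text{and}\qquad
\mathbb E f(S_{\rm out})-\mathrm{MIN}\ge4^{-4/3}(\mathrm{OPT}-\mathrm{MIN}).$$

**Proof idea.** We compare $S$ with $S\cup R$, where $R$ is at most a random half of what remains of an optimum. This leaves room to add half of the candidate base $B$ and still have a feasible set. That set has value at least $\mathrm{MIN}$, which limits the average damage a candidate does to $S\cup R$. Which candidates fit depends on $R$, so we need a coupling that hides this dependence from the algorithm.

**Definition 2 (Exchange scheme).** Let $B$ and $Q$ be bases of a matroid. An *exchange scheme* consists of a bijection $\pi:B\to Q$ and vectors $y(Z)\in[0,1]^B$, one for each $Z\subseteq Q$, with three properties.

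- **(E1)** $Q-\pi(b)+b$ is a base for every $b\in B$.
- **(E2)** $y(Z)$ is a convex combination of indicators of sets $I\subseteq B\setminus Z$ for which $Z\cup I$ is a base.
- **(E3)** Each $y_b(Z)$ is non-increasing in $Z$, and has mean $1/2$ when $Z$ is a uniformly random subset of $Q$.

The scheme is *exact* if $y_b(Z)=0$ whenever $\pi(b)\in Z$.

**Lemma 1 (Comparison).** *Suppose that, for every feasible $A$, any two bases of $\mathcal M/A$ have an exchange scheme. Put $\kappa=1$ if all these schemes are exact, and $\kappa=2$ in general. Let $H$ solve*
$$H''+(4+\kappa)H'+4H=0,\qquad H(0)=z,\quad H'(0)=1-z.\tag{2}$$
*Then $\mathbb E\,g(S_{\rm out})\ge H(t)$ for every $t\ge0$. Moreover, $H(t)$ is non-decreasing in $z$.*

We prove the lemma in Section 2.3.

*Proof of Theorem 1.* Let $B,Q$ be bases of $\mathcal M/A$. Apply strong base orderability to $A\cup B$ and $A\cup Q$. Taking $U$ to be a singleton shows that the bijection fixes every common element. It therefore restricts to a bijection $\pi:B\to Q$ satisfying (E1).

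Set $y_b(Z)=\mathbf 1[\pi(b)\notin Z]$. Then (E2) holds with $I=\pi^{-1}(Q\setminus Z)$, and (E3) and exactness are immediate.

For $\kappa=1$, the solution of (2) is
$$H(t)=\tfrac13\bigl((1+3z)e^{-t}-e^{-4t}\bigr).$$
Choosing $e^{-3t}=(1+3z)/4$ gives
$$\mathbb E\,g(S_{\rm out})\ge\Bigl(\frac{1+3z}{4}\Bigr)^{4/3}\ge4^{-4/3}.$$
Since $(1+3z)/4=(\nu+1/4)/(\nu+1)$, both claims follow from (1). ∎

### 2.3 Proof of the Comparison Lemma

Algorithm 1 behaves identically on $f$ and $g$, so we take marginals and weights with respect to $g$.

Consider triples $\sigma=(A,S,Q)$, where $A$ is feasible, $S\subseteq A$, and $Q$ is a base of $\mathcal M/A$. Each triple determines the algorithm's weights $w$ and base $B$. Fix an exchange scheme for $(B,Q)$, and write $m=|B|=|Q|$.

*Step 1 (a monotone coupling).* By (E3), $\mu_b(Z)=2y_b(Z)\,2^{-m}$ is a probability distribution on subsets of $Q$.

Harris's inequality [15] says that a non-increasing and a non-decreasing function of a uniformly random subset have non-positive covariance. Hence $\mu_b$ gives every upward-closed family at most its uniform probability. In particular,
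$$\Pr_{Z\sim\mu_b}[\pi(b)\in Z]\le\frac{\kappa-1}{2},\tag{3}$$
where for exact schemes the left side is zero by definition.

By Strassen's theorem [23], this domination on upward-closed families yields a coupling by inclusion. That is, there is a random map $Z\mapsto Z^b\supseteq Z$ such that $Z^b$ is uniform when $Z\sim\mu_b$.

*Step 2 (the joint process).* We define a finite continuous-time Markov chain on states $(\sigma,Z,R)$ with $R\subseteq Z\subseteq Q$.

Fix an optimum $O^*$. Initially $A=S=\emptyset$, the set $Q$ is a base containing $O^*$, the set $Z$ is a uniform subset of $Q$, and $R=Z\cap O^*$. There are two kinds of transition.

- **Deletion.** Each $e\in Z$ is removed from $Z$, and from $R$ if present, at rate $1$.
- **Selection.** Each $b\in B$ is selected at rate $2y_b(Z)$. We update $A$ and $S$ as in Algorithm 1, and replace $(Q,Z,R)$ by $(Q-\pi(b),\,Z^b-\pi(b),\,R-\pi(b))$.

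Both transitions preserve $R\subseteq Z\subseteq Q$. By (E1), $Q$ remains a base of $\mathcal M/A$.

*Step 3 ($Z$ stays uniform).* Let $p_t$ be the law of the simpler chain on triples in which each $b\in B$ is selected at rate $1$. We claim that in the joint process
$$\Pr[\sigma_t=\sigma,\ Z_t=Z]=p_t(\sigma)\,2^{-m}.\tag{4}$$

The pair $(\sigma_t,Z_t)$ is itself a Markov chain, and (4) holds at time zero. It suffices to check that the right side satisfies the forward equation of this chain.

By (E2), $\sum_b y_b(Z)=m-|Z|$. The state $(\sigma,Z)$ is therefore left at rate $2(m-|Z|)+|Z|$. It is entered by deletion from $m-|Z|$ states of the same probability, each at rate $1$. Together these terms contribute $-m\,p_t(\sigma)2^{-m}$.

Now suppose that selecting $b$ takes a triple $\sigma'$ to $\sigma$. This transition weights the old set $Z$ by $p_t(\sigma')\mu_b$. By Step 1, the new set is uniform, so the contribution is $p_t(\sigma')2^{-m}$.

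The sum of all contributions is $2^{-m}$ times the right side of the forward equation for $p_t(\sigma)$. This proves (4).

The successive values of $(A,S)$ in the simpler chain are a run of Algorithm 1, and $g(S)$ never decreases during a run. Define
$$h(t)=\mathbb E\,g(S_t),\qquad \varphi(t)=\mathbb E\,g(S_t\cup R_t).$$
Then $\mathbb E\,g(S_{\rm out})\ge h(t)$ and $h'(t)=\mathbb E\,w(B)$.

Initially $h(0)=z$. Also $g(R_0)+g(O^*\setminus R_0)\ge1+z$ by submodularity, and the two sets have the same distribution. Hence $\varphi(0)\ge(1+z)/2$.

*Step 4 (greedy progress).* Weights are non-negative, $R\subseteq Z$, and $B$ is a heaviest base. By (4),
$$\mathbb E\,w(R)\le\mathbb E\,w(Z)=\tfrac12\mathbb E\,w(Q)\le\tfrac12h'.\tag{5}$$
Submodularity gives $g(S\cup R)-g(S)\le w(R)$. Therefore
$$h'\ge2(\varphi-h).\tag{6}$$

*Step 5 (damage to the comparison set).* Removing an element $e\in R$ from a set that contains $S+e$ loses at most $\Delta(e\mid S)\le w(e)$. By (5), deletions contribute at least $-h'/2$ to $\varphi'$.

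We split a selection into two changes to $S\cup R$. First $b$ is added, provided $w(b)>0$. Then $\pi(b)$ is removed, provided $\pi(b)\in R$. A selected element lies outside $Z$ by (E2), so these changes concern different elements.

For the first change, take a set $I$ from (E2) and put $I^+=\{b\in I:w(b)>0\}$. The set $S\cup R\cup I^+$ lies in the base $A\cup Z\cup I$, so its $g$-value is non-negative. Thus
$$\sum_{b\in I^+}\Delta(b\mid S\cup R)\ \ge\ g(S\cup R\cup I^+)-g(S\cup R)\ \ge\ -g(S\cup R).\tag{7}$$
Average over $I$ and recall that the rates are $2y_b(Z)$. The additions contribute at least $-2\varphi$.

For the second change, condition on $\sigma$. By (3) and (4), the expected rate of loss is at most
$$\sum_{b\in B}w(\pi(b))\Pr_{Z\sim\mu_b}[\pi(b)\in Z]\le\frac{\kappa-1}{2}\,w(Q)\le\frac{\kappa-1}{2}\,w(B).$$
Adding the three contributions gives
$$\varphi'\ge-2\varphi-\frac\kappa2\,h'.\tag{8}$$

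*Step 6 (solving the inequalities).* Put $\psi=\varphi+\kappa h/2$. Then (6) and (8) read
$$\binom{\psi}{h}'\ge W\binom{\psi}{h},\qquad W=\begin{pmatrix}-2&\kappa\\2&-2-\kappa\end{pmatrix}.$$
The off-diagonal entries of $W$ are non-negative, so $e^{tW}$ is entrywise non-negative. Variation of constants gives
$$\binom{\psi(t)}{h(t)}\ge e^{tW}\binom{(1+z+\kappa z)/2}{z}.$$

The second coordinate on the right is non-decreasing in $z$. It has initial value $z$ and initial derivative $1-z$. Since $W$ has trace $-(4+\kappa)$ and determinant $4$, this coordinate is the solution $H$ of (2). ∎

**Remark 1 (Only feasible sets matter).** Every set evaluated above is feasible. The lemma therefore holds when $f$ is defined only on $\mathcal I$ and is submodular on the subsets of each feasible set.

## 3 Beyond Cardinality: the Matroid Guarantee

In a general matroid, a single bijection need not support simultaneous exchanges. A random greedy order supplies the weaker structure that Lemma 1 needs.

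**Lemma 2 (Existence of exchange schemes).** *Any two bases $B,Q$ of any matroid have an exchange scheme.*

*Proof.* The existence of a bijection satisfying (E1) is Brualdi's exchange theorem [2].

Let $m=|B|$, let $Z$ be a uniform subset of $Q$, and define
$$\rho(X)=\mathbb E\bigl[\operatorname{rank}(X\cup Z)-|Z|\bigr]\qquad(X\subseteq B).$$
This function is submodular, with $\rho(\emptyset)=0$ and $\rho(B)=m/2$. Submodularity of rank gives
$$\operatorname{rank}(X\cup Z)+\operatorname{rank}\bigl(X\cup(Q\setminus Z)\bigr)\ge m+|X|.$$
Taking expectations yields $\rho(X)\ge|X|/2$. Thus $(\frac12,\dots,\frac12)$ lies in the base polytope of $\rho$.

By Edmonds's theorem [11], this polytope is the convex hull of the greedy vectors $v^\tau$, one for each order $\tau$ of $B$. If $B^\tau_{<b}$ is the set of predecessors of $b$, then
$$v^\tau_b=\rho(B^\tau_{<b}+b)-\rho(B^\tau_{<b})=\Pr\bigl[b\notin\operatorname{span}(Z\cup B^\tau_{<b})\bigr].$$
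Choose a distribution $\lambda$ on orders with $\sum_\tau\lambda_\tau v^\tau=(\frac12,\dots,\frac12)$. Set
$$I_\tau(Z)=\{b\in B:b\notin\operatorname{span}(Z\cup B^\tau_{<b})\},\qquad y(Z)=\sum_\tau\lambda_\tau\mathbf 1_{I_\tau(Z)}.$$

The set $I_\tau(Z)$ greedily completes $Z$ to a base, which gives (E2). It shrinks as $Z$ grows. Together with the choice of $\lambda$, this gives (E3). ∎

The scheme appears only in the analysis and is never computed.

**Theorem 2 (Guarantee for every matroid).** *For every normalized submodular function and every matroid,*
$$\mathbb E f(S_{\rm out})\ge\frac{\mathrm{OPT}^2}{8(\mathrm{OPT}-\mathrm{MIN})}
\qquad\text{and}\qquad
\mathbb E f(S_{\rm out})-\mathrm{MIN}\ge0.137\,(\mathrm{OPT}-\mathrm{MIN}).$$

*Proof.* By Lemma 2, we may apply Lemma 1 with $\kappa=2$. Write $v=H'$, so that $v'=-6v-4H$.

We have $H(0)\ge0$, $v(0)>0$, and $H(t)\to0$. Hence $v$ has a first zero $t^*$. On $[0,t^*]$ we have $v\ge0$ and $H+v>0$. Consider
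$$V=H+\frac{v^2}{8(H+v)}.$$
On this interval,
$$V'=\frac{v\,\bigl[8(H+v)^2-(2H+v)(6v+4H)-v^2\bigr]}{8(H+v)^2}=\frac{v^3}{8(H+v)^2}\ge0.$$
Therefore $H(t^*)=V(t^*)\ge V(0)=z+(1-z)^2/8$. By (1), the ratio is at least $(1-z)/8$, which is the first claim.

Since $H(t)$ is non-decreasing in $z$, it suffices to prove the second claim for $z=0$. In that case
$$H(t)=\frac{e^{-(3-\sqrt5)t}-e^{-(3+\sqrt5)t}}{2\sqrt5},$$
and $H(0.43)>0.137$. ∎

**General convex constraints.** For fractional solutions, convexity takes the place of the exchange scheme. Let $P\subseteq[0,1]^n$ be compact and convex with $0\in P$. Let $F$ be twice continuously differentiable on the cube, with
$$F(0)=0,\qquad \partial_{ij}F\le0\ \text{ for all } i,j,\qquad \sum_{i,j}|\partial_{ij}F|\le C.$$
Multilinear extensions of normalized submodular functions are examples. Define $\mathrm{OPT}_P>0$, $\mathrm{MIN}_P$ and $\nu_P$ from the extreme values of $F$ on $P$.

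**Theorem 3 (Convex sets).** *For every integer $T\ge4$, using $T$ gradient evaluations, $T$ linear optimizations over $P$ and $T$ evaluations of $F$, one can find $x\in P$ with*
$$F(x)\ge\alpha(\nu_P)\,\mathrm{OPT}_P-\frac{C+\mathrm{OPT}_P-\mathrm{MIN}_P}{T}.$$

The proof is in Appendix B.

## 4 The Matching Lower Bound

**Theorem 4 (Value-oracle lower bound).** *Fix $\nu\ge0$ and $\varepsilon>0$. There is $\gamma>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $2^{\gamma n}$ value queries has expected ratio at most $\alpha(\nu)+\varepsilon$ on some normalized submodular instance of negativity at most $\nu$. This holds for cardinality constraints, and also for partition matroids with unit capacities. Queries may be infeasible.*

Expanding $\alpha$ at infinity gives $\alpha(\nu)=1/(8\nu)+O(\nu^{-2})$. Thus no smaller constant can replace $8$ in Theorem 2.

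**Proof idea.** We build a function of two variables: the mass $s$ taken from a hidden set and the mass $t$ taken elsewhere. At $s=0$ the two kinds of element have the same marginal value, which hides the set. The function is chosen to make the inequalities of Section 2.3 tight along the line $s=(1-t)/2$.

Let $D=\{(s,t):s,t\ge0,\ s+t\le1\}$, and write $u=1-t$. On $D\setminus\{(1,0)\}$ define
$$\Phi(s,t)=\begin{cases}\dfrac{u-s+4su^3-u^4}{3},&2s\le u,\\[2mm](u-s)\,c(s),&2s\ge u,\end{cases}
\qquad
c(s)=\begin{cases}\dfrac{1+16s^3}{3},&s\le\frac12,\\[2mm]\dfrac{s}{1-s},&s\ge\frac12.\end{cases}$$

**Lemma 3 (The hard profile).** *The function $\Phi$ is non-negative and continuously differentiable. Both partial derivatives are non-increasing in both variables. Moreover, $\Phi(0,t)=(u-u^4)/3$ and $\Phi_s(0,t)=\Phi_t(0,t)$.*

*Proof.* Both formulas for $c$ have value $1$ and derivative $4$ at $s=1/2$. On the line $u=2s$, both formulas for $\Phi$ give
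$$\Phi=\frac{s+16s^4}{3},\qquad\Phi_s=\frac{32s^3-1}{3},\qquad\Phi_t=-\frac{1+16s^3}{3}.$$
Hence $\Phi$ is continuously differentiable. Its second derivatives on the three pieces are as follows.

| Region | $\Phi_{ss}$ | $\Phi_{st}$ | $\Phi_{tt}$ |
|---|---|---|---|
| $2s\le u$ | $0$ | $-4u^2$ | $4u(2s-u)$ |
| $u\le2s\le1$ | $32s(u-2s)$ | $-16s^2$ | $0$ |
| $2s\ge1$ | $-2t/(1-s)^3$ | $-1/(1-s)^2$ | $0$ |

All entries are non-positive. Since the gradient is continuous, it is non-increasing across the pieces as well.

For $2s\ge u$, non-negativity follows from $s\le u$. For $2s\le u$, the function is affine in $s$ and non-negative at both $s=0$ and $s=u/2$. Finally, both partial derivatives at $s=0$ equal $(4u^3-1)/3$. ∎

*Proof of Theorem 4.* Choose integers $L\ge3$ and $\ell\ge1$, and put
$$\delta=L^{-2},\qquad k=L^2\ell,\qquad q=6L^2,\qquad \zeta=\Bigl(1-\frac2L\Bigr)\frac{\nu}{1+\nu}.$$
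The ground set consists of $k$ blocks of $q$ elements, so $n=6L^4\ell$. The constraint is either $|S|\le k$ or at most one element per block. The hidden set $O$ contains one uniformly random element of each block, chosen independently.

*Step 1 (the objective).* On $D$, define
$$\Psi(x,y)=\begin{cases}\Phi(0,x+y),&x\le\delta,\\ \Phi(x-\delta,y+\delta),&x\ge\delta.\end{cases}$$
This never evaluates $\Phi$ at $(1,0)$. The two pieces have the same value and gradient at $x=\delta$, because $\Phi_s(0,t)=\Phi_t(0,t)$. By Lemma 3, $\Psi$ is non-negative and its gradient is non-increasing.

For $|S|\le k$, set
$$f_O(S)=\Psi\Bigl(\frac{|S\cap O|}{k},\frac{|S\setminus O|}{k}\Bigr)-\zeta\,\frac{|S|}{k}.$$
Let $K$ be the largest absolute value on these sets. It does not depend on $O$. For $|S|>k$, set $f_O(S)=-3K(|S|-k)^2$.

Clearly $f_O(\emptyset)=0$. For submodularity, we check
$$f_O(S+a)+f_O(S+b)\ge f_O(S)+f_O(S+a+b)$$
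for distinct $a,b\notin S$.

- If $|S|\le k-2$, this follows by integrating the non-increasing gradient of $\Psi$.
- If $|S|=k-1$, the left side is at least $-2K$ and the right side is at most $K-3K$.
- If $|S|=k$, the left side is $-6K$ and the right side is at most $K-12K$.
- If $|S|>k$, it follows from concavity in $|S|$.

*Step 2 (optimum and negativity).* A subset of $O$ of size $k(1-1/L)$ is feasible under both constraints. Since $1-1/L-1/L^2\ge1/2$, its $\Psi$-value is
$$\Phi\Bigl(1-\frac1L-\frac1{L^2},\frac1{L^2}\Bigr)=1-\frac{2+1/L}{L+1}\ge1-\frac2L.$$
Consequently
$$\mathrm{OPT}\ge1-\frac2L-\zeta=\frac{1-2/L}{1+\nu}.$$
Also $\mathrm{MIN}\ge-\zeta$, because $\Psi\ge0$. The negativity is therefore at most $\nu$.

*Step 3 (hiding $O$).* Call $S$ *revealing* if $|S|\le k$ and $|S\cap O|>\ell$. On all other sets, $f_O$ agrees with a function $f_0$ of $|S|$ that does not depend on $O$. A feasible non-revealing set has value at most
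$$\max_{0\le u\le1}\Bigl[\frac{u-u^4}{3}-\zeta(1-u)\Bigr]=\Bigl(\frac{1+3\zeta}{4}\Bigr)^{4/3}-\zeta.$$

For a fixed $S$ with $|S|\le k$, the count $|S\cap O|$ is a sum of independent Bernoulli variables with total mean at most $k/q$. Hence
$$\Pr[S\text{ is revealing}]\le\frac{(k/q)^\ell}{\ell!}\le(e/6)^\ell\le2^{-\ell}.$$

Consider an algorithm making at most $2^{\ell/2}$ queries. Fix its random bits and run it on $f_0$. By a union bound, with probability at least $1-2^{1-\ell/2}$ over $O$, neither its queries nor its output are revealing. On that event its run on $f_O$ is identical.

Averaging over the random bits, there is an $O$ on which the expected ratio is at most
$$\frac{1+\nu}{1-2/L}\left[\Bigl(\frac{1+3\zeta}{4}\Bigr)^{4/3}-\zeta\right]+2^{1-\ell/2}.$$
The first term tends to $\alpha(\nu)$ as $L\to\infty$. Fix $L$ so that it is at most $\alpha(\nu)+\varepsilon/2$. The theorem follows for all large $\ell$, with $\gamma=1/(12L^4)$. ∎

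## 5 Applications

### 5.1 Relevance Minus Redundancy

Consider
$$f(S)=\sum_{j\in S}r_j-\lambda\sum_{i,j\in S,\ i\ne j}s_{ij},$$
with symmetric non-negative similarities $s_{ij}$. Chen and Kuhnle [9] bound its curvature when $r_j=\sum_i s_{ij}$ and $\lambda\le1$, and they ask about non-uniform relevance weights. Its negativity can be bounded in advance for all weights and all $\lambda\ge0$.

**Proposition 1.** *Let $d_j$ be the sum of the $k-1$ largest values $s_{ij}$ with $i\ne j$. Let $U$ be the sum of the $k$ largest values $\max\{0,\lambda d_j-r_j\}$. Over any matroid of rank $k$,*
$$\mathbb E f(S_{\rm out})\ge\frac{\mathrm{OPT}^2}{8(\mathrm{OPT}+U)}.$$

*Proof.* For $|S|\le k$, we have $f(S)\ge\sum_{j\in S}(r_j-\lambda d_j)\ge-U$. Apply Theorem 2. ∎

If $r_j=\sum_i s_{ij}$ and the similarities are within a constant factor of one another, then $U=0$ for $\lambda$ up to order $n/k$.

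### 5.2 Functions Submodular in Every Orthant

Suppose each item either receives one of $q$ labels or is left unassigned. A function of such partial labelings is *submodular in every orthant* if it is submodular on the restrictions of each complete labeling. Ward and Živný [27] obtain ratio $1/(1+r)$ under the further assumption of $r$-wise monotonicity. A constant ratio is possible without that assumption.

**Proposition 2.** *Non-negative functions that are submodular in every orthant admit a $4^{-4/3}$-approximation for every $q$. With polynomially many queries, no larger constant is achievable for all $q$.*

*Proof.* Partial labelings are the feasible sets of a partition matroid. Apply Theorem 1 and Remark 1 to $f-f(\emptyset)$. The bound on the feasible range is unchanged by this shift, and $\min f\ge0$, so the ratio follows. The lower bound is Theorem 4 with $\nu=0$, restricted to feasible sets. ∎

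## 6 Discussion and Conclusion

Submodularity alone suffices to recover a constant fraction of the feasible range over any matroid. For cardinality and partition constraints, Theorems 1 and 4 give the exact cost of negative values. They also show that the usual assumption on *infeasible* sets has real force. Dropping it lowers the optimal ratio from at least $0.401$ to $4^{-4/3}$.

For general matroids we determine the optimal constant in Theorem 2, but not the exact ratio at each fixed $\nu$. At $\nu=0$ it lies between $0.137$ and $4^{-4/3}$. The entire gap comes from the extra removal bounded in (3).

Our guarantee also does not dominate that of [9], which is stronger when the greedy curvature is small. Under a cardinality constraint, running both algorithms gives both bounds.

Three questions remain: (i) whether $\alpha(\nu)$ is achievable for every matroid; (ii) whether it is achievable deterministically; and (iii) what the corresponding ratios are for matchings and matroid intersections.

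## Appendix A: Additional Related Work

**Other relaxations of the standard assumptions.** Nemhauser, Wolsey and Fisher [20] analyze greedy for general submodular functions, with an additive loss governed by the most negative marginal on the whole cube. Partial monotonicity [18] retains global non-negativity. Pedramfar and Aggarwal [13] restrict the *queries* to feasible sets, while assuming monotonicity everywhere.

Some local-search analyses [17] use non-negativity only on unions of a few feasible sets. Under a cardinality constraint, shrinking the budget then gives a weaker constant for $\nu=0$. This device is unavailable for a partition matroid with unit capacities.

**Origins of the tools.** Residual random greedy, and the tracking of an optimum through Brualdi bijections, come from [5], which proves ratio $1/4$ for globally non-negative functions. Lemma 2 is a monotone, fractional relative of Greene's exchange theorem [14]. That theorem was used with residual random greedy in [4]. Mixtures of greedy orders also underlie monotone contention resolution [7]. Identity (4) is an intertwining of Markov chains in the sense of [21].

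The hiding argument in Section 4 follows [16, 19, 26]; the new ingredient is the profile $\Phi$. The iteration in Appendix B is the Frank–Wolfe variant of [1] with decreasing steps.

## Appendix B: Deferred Proof

*Proof of Theorem 3.* Rescale $F$ to $g$ as in (1), using its range on $P$. Put
$$C'=\frac{C}{\mathrm{OPT}_P-\mathrm{MIN}_P},\qquad \delta=\frac1T,\qquad u_i=(1-\delta)^i.$$
Starting from $x_0=0$, compute for $i=0,\dots,T-1$
$$v_i\in\arg\max_{v\in P}\langle\nabla F(x_i),v\rangle,\qquad x_{i+1}=x_i+\delta u_iv_i.$$
Return the best iterate. By convexity, $x_i\in(1-u_i)P\subseteq P$.

Let $o$ be an optimum and set $y_i=x_i+u_io/2$. Both $y_i$ and $y_i+u_iv_i/2$ lie in $P$. Write
$$h_i=g(x_i),\qquad \varphi_i=g(y_i),\qquad G_i=u_i\langle\nabla g(x_i),v_i\rangle.$$
The gradient of $g$ is non-increasing, so $g$ is concave along non-negative directions. Together with the choice of $v_i$ and $g\geq0$ on $P$, this gives
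$$\varphi_0\ge\frac{1+z}{2},\qquad\varphi_i-h_i\le\frac{G_i}{2},\qquad u_i\langle\nabla g(y_i),v_i\rangle\ge-2\varphi_i,\qquad u_i\langle\nabla g(y_i),o\rangle\le G_i.$$

We have $y_{i+1}-y_i=\delta u_i(v_i-o/2)$. Both sequences move by at most $\delta$ in each coordinate, so Taylor's theorem yields
$$h_{i+1}\ge h_i+\delta G_i-\tfrac12C'\delta^2,\qquad
\varphi_{i+1}\ge(1-2\delta)\varphi_i-\tfrac12\delta G_i-\tfrac12C'\delta^2.$$
Put $\psi_i=\varphi_i+h_i/2$, and take $W$ from Section 2.3 with $\kappa=1$. Then
$$\binom{\psi_{i+1}}{h_{i+1}}\ge(I+\delta W)\binom{\psi_i}{h_i}-C'\delta^2\binom11.$$

The matrix $I+\delta W$ is non-negative, has row sums $1-\delta$, and has eigenvalues $1-\delta$ and $1-4\delta$. Iterating from $\psi_0\ge\frac12+z$ and $h_0=z$ gives, for $i\le T$,
$$h_i\ge\frac{(1+3z)u_i-(1-4\delta)^i}{3}-\frac{C'}{T}\ge\frac{(1+3z)u_i-u_i^4}{3}-\frac{C'}{T}.$$

The polynomial $((1+3z)u-u^4)/3$ attains its maximum $((1+3z)/4)^{4/3}$ at a point of $[4^{-1/3},1]$. Its second derivative on $[0,1]$ is at least $-4$. The values $u_i$ decrease from $1$ to below $1/e$ in steps of at most $\delta$. Some $u_i$ therefore comes within $2\delta^2\le1/T$ of the maximum value. Undoing the rescaling proves the theorem. ∎
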